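\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\leg}{\operatorname{leg}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}

\title{Reconstructing Bounded-Degree Graphs in Constantly Many Rounds Needs $n^{9/7-o(1)}$ Distance Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In graph reconstruction, the edges of a hidden connected graph on $n$ vertices must be found by asking for distances between pairs of vertices. For bounded degree, Buraczewski and Gawrychowski recently lowered the number of queries from $\tilde\Oh(n^{3/2})$ to $n^{4/3+o(1)}$ with the help of a sequential search for Voronoi centers. The strongest published lower bound is $\Omega(n\log n)$.

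We show that an algorithm with few rounds of adaptivity cannot beat their exponent by more than $1/21$. Every randomized algorithm that asks its queries in $o(\sqrt{\log n/\log\log n})$ rounds needs $n^{9/7-o(1)}$ queries, already for graphs of maximum degree $6$. In particular, the exponent does not approach $1$ as the constant number of rounds grows. The proof builds a hierarchy of cells in which the centers that split one level can only be reached through edges hidden in the previous level.
\end{abstract}

\section{Introduction}

Suppose that a connected, undirected, and unweighted graph on $n$ known vertices is hidden behind an oracle that returns the distance between any two of them. The task is to list its edges with few queries. This models the discovery of a network from end-to-end measurements~\cite{BEE}. Many such measurements can run at the same time, so a second cost matters as well: the number of \emph{rounds}, where the queries of a round may depend only on the answers from earlier rounds.

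Without a bound on the degree, $\Omega(n^2)$ queries are necessary~\cite{RS}. For bounded degree, Kannan, Mathieu, and Zhou~\cite{KMZ} gave an algorithm with $\tilde\Oh(n^{3/2})$ queries and asked whether $\tilde\Oh(n)$ suffice. Their algorithm uses the Voronoi clustering of Thorup and Zwick~\cite{TZ} and takes $\Oh(\log n)$ rounds. Mathieu and Zhou~\cite{MZ} showed that two rounds suffice for $\tilde\Oh(n^{5/3})$ queries, and Afshar, Goodrich, Matias, and Osegueda~\cite{AGMO} obtained further parallel algorithms by parallelizing the clustering.

Buraczewski and Gawrychowski~\cite{BG} broke the exponent $3/2$. They split the Voronoi cells recursively and need $n^{4/3+o(1)}$ queries. The centers that split a cell may lie outside of it, and when they are too rare to be sampled, the algorithm walks to them by a breadth-first search. Each step of this search waits for the previous one.

Much less is known about lower bounds. Bastide and Groenland~\cite{BaG} proved that $\Omega(n\log n)$ queries are necessary, already for trees. Bastide~\cite{Bas} showed that a single cell $S$ may need $\tilde\Omega(|S|^2)$ queries if only pairs inside $S$ can be queried. Neither result excludes an algorithm that dispenses with the walk and uses $n^{1+\varepsilon}$ queries in a number of rounds depending only on $\varepsilon$. Such trade-offs are common in other problems. For example, $r$ rounds suffice to sort with $n^{1+1/r+o(1)}$ comparisons~\cite{Pip}.

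\paragraph{Our results} We prove that graph reconstruction has no such trade-off.

\begin{theorem}\label{thm:main}
There is a constant $\kappa$ such that the following holds for all sufficiently large $n$ and all integers $1\le r\le \frac1\kappa\sqrt{\log n/\log\log n}$. Suppose that a randomized algorithm reconstructs every connected $n$-vertex graph of maximum degree at most $6$ with probability at least $2/3$, and uses at most $r$ rounds in expectation. Then on some such graph its expected number of distance queries is at least
\[ n^{9/7}\big/(\log n)^{\kappa r^2}. \]
\end{theorem}

\noindent The algorithm may query any pair of vertices, and its running time is unrestricted. For every fixed $\varepsilon>0$, it follows that an algorithm with $n^{9/7-\varepsilon}$ queries needs $\Omega(\sqrt{\log n/\log\log n})$ rounds. The recursion of~\cite{BG} has depth $\Oh(\log\log n)$. Hence no version of it that spends $(\log\log n)^{\Oh(1)}$ rounds per depth can lower the exponent from $4/3$ to below $9/7=4/3-1/21$.

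We know of no earlier lower bound for this problem with an exponent that stays above $1$ uniformly over all constant numbers of rounds. The theorem says nothing about algorithms with more rounds, including those with $\Theta(\log n)$ rounds, and we do not claim that $9/7$ is tight.

\paragraph{Related work} Two general ideas in the proof are classical. Following a chain of hidden pointers takes many rounds~\cite{NW}, and an instance can be layered so that each round uncovers one layer~\cite{KUW}. Round restrictions have also been studied for local search, see~\cite{BPP}. Like Bastide and Groenland~\cite{BaG}, we replace the distance oracle by a more combinatorial one. The work here lies in realizing these ideas in a single bounded-degree graph, all of whose vertices can be queried.

\section{Preliminaries}

\paragraph{Distances} We write $\delta(x,y)$ for the distance in the whole graph and $\delta_H(x,y)$ for the distance in a graph $H$. A subgraph is \emph{isometric} if it preserves the distances between its vertices. We write $[q]=\{1,\dots,q\}$.

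\paragraph{Parameters} Until Section~\ref{sec:final}, $r$ is the number of rounds of a deterministic algorithm. For a large integer $m$, put
\[ b=2^m,\qquad q=b^2,\qquad g=b^3,\qquad N=gq^2=b^7, \]
\[ R_0=2,\qquad R_t=200mR_{t-1},\qquad R=100R_r. \]
Thus $m,r\le R\le m^{\Oh(r)}$. We assume that $b\ge R^{\kappa_0r}$ for a sufficiently large constant $\kappa_0$.

\paragraph{Flat vertices} Fix $q$ sets of target vertices. A vertex $y$ is \emph{flat outside} $E\subseteq[q]$ if, for some $M$, all targets are within distance $M$ of $y$, and all targets in the sets with indices outside $E$ are at distance at least $M-1$. It is \emph{exactly flat outside} $E$ if the latter distances all equal $M$.

We often use the following \emph{union rule}. Suppose that $\delta(y,\cdot)=\min\{\alpha+\delta(y',\cdot),\,\beta+\delta(y'',\cdot)\}$ on the targets, where $y'$ and $y''$ are (exactly) flat outside $E'$ and $E''$. Then $y$ is (exactly) flat outside $E'\cup E''$. This applies when $y$ lies on a path from $y'$ to $y''$ whose inner vertices have degree two.

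\paragraph{Probabilistic tools} A hypergeometric variable with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. This is the Chernoff bound, which holds for sampling without replacement~\cite{Hoe}.

\section{Technical Overview}

This section is informal and ignores factors $n^{o(1)}$.

\subsection{Centers of a cell}

A vertex \emph{distinguishes} two others if its distances to them differ by at least two, which proves that they are not adjacent~\cite{KMZ,MZ}. Voronoi centers are useful because they distinguish many pairs at once. A vertex that is flat outside a small set is almost useless for this purpose. The algorithm of~\cite{BG} has two ways to find useful vertices for a cell, sampling and walking. We have to defeat both.

\subsection{Challenges in hiding the centers}

First, bounded-degree graphs tend to be full of useful vertices. In a complete binary tree, every vertex but the root distinguishes a constant fraction of the pairs of leaves. Second, the distances from a useful vertex to the rest of the graph may reveal which cell it serves. Third, a long walk is no obstacle if all of its edges can be found in parallel.

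\subsection{This paper}

The graph has $r+2$ levels, each with $g$ cells. A cell has $q$ clusters of \emph{ports}. Its public part is a \emph{ladder} of size $q^2$, in which every vertex is flat outside at most two clusters. The remaining part is a \emph{fan}. Its vertices may be useful, but their exceptional sets have total size only $q^{3/2}$.

We stretch the edges of the fan into long chains and cut the result into small \emph{beads}. The beads are mixed with $N$ decoys and hung from ports of the previous level. Consecutive beads are joined by \emph{hidden edges}, each with both ends hanging in the same cell. To find a hidden edge without a useful vertex of that cell, one has to guess one of $q$ clusters.

Suppose that the algorithm has $\sigma\ll q$ queries per vertex. Then it finds only a small fraction of the hidden edges and cannot get through a chain in $r$ rounds. It can also test a bead against all ladders, at a cost of $g$ queries. This identifies a $\sigma/g$ fraction of each fan, whose exceptional sets cover $\sigma q^{3/2}/g$ of the $q$ clusters. If $\sigma\ll g/\sqrt q$, most clusters stay uncovered, and this protects the hidden edges of the next level. Thus each round uncovers only one level. With $q=b^2$ and $g=b^3$ we get $n\approx gq^2=b^7$ and $n\sigma\approx b^9$.

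\section{Auxiliary Gadgets}

\subsection{The fan}

\begin{lemma}\label{lem:fan}
There is a connected graph $\Gamma$ of maximum degree $6$ with $b^2m^{\Oh(1)}$ vertices, which has a leaf $x_0$ and $q$ further leaves $x_1,\dots,x_q$, called \emph{exits}, such that:
\begin{enumerate}
\item[(a)] all exits are at the same distance $\gamma_0=\Oh(m^2)$ from $x_0$, and all vertices are within $3\gamma_0$ of $x_0$;
\item[(b)] with the exits as targets, every vertex $v$ is exactly flat outside a set $X(v)$, where $\sum_v|X(v)|\le b^3m^{\Oh(1)}$, and $X(v)=\emptyset$ for $x_0$ and its neighbor.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $w=3m+1$, $H=100mw$, and $H'=2H-2m$. Take complete binary trees $T_1,\dots,T_b$ of depth $m$ with roots $y_1,\dots,y_b$, and replace each of their edges by a path of length $w$. Call the original vertices \emph{branch vertices}. Let a new vertex $h$ be the root of two complete binary trees, a \emph{lower tree} of depth $m$ and an \emph{upper tree} of depth $2m+1$. Add the following paths:
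\begin{itemize}
\item for $i\ne j$, a \emph{crossing} of length $H'-2mw$ between leaf $j$ of $T_i$ and leaf $i$ of $T_j$;
\item a \emph{lower path} of length $H-m$ between $y_i$ and leaf $i$ of the lower tree;
\item for each branch vertex at distance $z$ from its root, an \emph{upper path} of length $H+2m+1-z$ to a private leaf of the upper tree.
\end{itemize}
Attach $x_0$ to $h$. Finally, attach to each $y_i$ a complete binary tree of depth $m$, whose $b$ leaves form \emph{block} $i$ of the exits.

Crossings have length at least $1.9H$ and the other added paths at least $0.9H$. So a path of length at most $2.1H$ uses either one crossing and no other added path, or no crossing and at most two added paths.

For $v$ in the upper tree we have $\delta(v,y_j)=\delta(v,h)+H$. Indeed, this is at most $H+2m+1$, and no route through an upper path is shorter. Hence $X(v)=\emptyset$ works for such $v$ and for $x_0$, and (a) holds with $\gamma_0=H+m+1$.

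Let $v$ be a branch vertex of $T_i$ at distance $z$ from $y_i$, and let $j\ne i$. The routes from $v$ to $y_j$ are as follows, according to the first added path that they use.
\begin{itemize}
\item With an upper path, the best length is $2H+4m+2-z=H'+2w-z$.
\item With a lower path, the length is at least $H'+z$.
\item With a crossing, the best length is $H'-z$ if $v$ is an ancestor of leaf $j$, and at least $H'+2w-z$ otherwise.
\end{itemize}
If $z=0$, then $\delta(v,y_j)=H'$ for all $j\ne i$. Otherwise $z\ge w$, so $\delta(v,y_j)\le H'+2w-z$, with equality unless $v$ is an ancestor of leaf $j$. Thus $X(v)$ can consist of block $i$ and, if $z>0$, the blocks $j$ with leaf $j$ below $v$. Over all branch vertices this gives $\Oh(b^2m)$ blocks.

For the $\Oh(bH)$ vertices of the lower tree and the lower paths, take $X(v)=[q]$. For the tree of block $i$, take block $i$. Every other vertex lies on a path of length at most $2H$ between two branch vertices, or between a branch vertex and the upper tree, and the union rule applies. The total is $\Oh(b^2mH)$ blocks of $b$ exits each.
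\end{proof}

\subsection{The pattern}

Add a pendant edge at every exit of $\Gamma$, and call the result the \emph{skeleton}. The $q$ new leaves and $x_0$ are the \emph{anchors}. Let $K$ be obtained by replacing each edge of the skeleton by a path of length $R$, called a \emph{chain}. The vertices of $K$ are called \emph{elements}. Those at even positions on a chain, including the skeleton vertices, are \emph{nodes}, and the others are \emph{links}.

The $q$ chains that come from the pendant edges are the \emph{exit chains}. On each of them, the link at distance $R/2+1$ from the anchor is \emph{long}. The nodes between a long link and its anchor, including the anchor, are \emph{low}. All other nodes are \emph{high}.

Color the skeleton with $37$ colors so that vertices at distance at most two get different colors. The \emph{type} of a skeleton vertex consists of its color, the colors of its neighbors, and whether it is an exit, a low anchor, or $x_0$. The type of any other element consists of the types of the two endpoints of its chain and its position, counted from the endpoint with the smaller color. There are $\Oh(R)$ types, and two elements at distance at most $R/2$ have different types.

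Each element has one \emph{end} for each incident edge. We index an end by the color of the skeleton vertex toward which it points. The \emph{type of an end} is the type of its element together with this index. The type of a link determines the types of the two node ends that it joins. Let $\tau=\Oh(R)$ be a power of two that is at least the number of end types.

A \emph{segment} is a connected subgraph of $K$ of diameter at most $R/10$ that has no anchor and contains both neighbors of each of its links. It is a path or a subdivided star with at most six arms. So each element lies in $\Oh(R^6)$ segments, and there are $\Oh(R^6)$ segments up to type-preserving isomorphism.

The \emph{pattern} is the disjoint union of:
\begin{itemize}
\item copies $K_1,\dots,K_g$ of $K$;
\item $N'=\Theta(N/R^6)$ copies of each isomorphism class of segments, called \emph{decoys};
\item isolated nodes, added so that there are exactly $N$ nodes of each type.
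\end{itemize}
This is possible because $g|K|\le b^6$ and a segment has at most one node of each type.

\subsection{The cell}

The cell depends on an integer scale $\lambda$. Put
\[ U=R(2\lambda+1),\qquad \gamma=\gamma_0U+1,\qquad \ell=2m+1,\qquad S=2(U+\gamma+\ell), \]
\[ D=100\ell S,\qquad \rho=D/2+U+\gamma,\qquad \Lambda=\rho+2\ell. \]
Note that $\Lambda+\rho=D+S$ and $\Lambda\le0.51D$.

\paragraph{Beads} The \emph{bead} of a node is a \emph{center} with one arm of length $\lambda$ for each end. The tip of the arm represents that end. The bead of a link is a path between its two ends, of length $2\lambda$, or $2\lambda+D/2-1$ if the link is long. To \emph{realize} a part of the pattern, replace each element by a bead and each edge by a \emph{hidden edge} between the corresponding ends. The two ends of a hidden edge are \emph{partners}. A realized chain has length $U$ from center to center, except that an exit chain has length $U+D/2-1$.

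\paragraph{The ladder} A \emph{diamond} consists of two complete binary trees of depth $\ell$ with their leaves identified. We number $q+1$ of the leaves by $0,\dots,q$. The ladder has the following parts.
\begin{itemize}
\item For $u=0,\dots,q$, \emph{spine} $u$ starts at a \emph{terminal} $a_u$ and consists of diamonds $0,\dots,S-1$ in series, consecutive ones sharing a root.
\item For $u\ne v$ and $0\le s<S$, a \emph{rung} of length $D+s-2(2s+1)\ell$ joins leaf $v$ of diamond $s$ on spine $u$ to leaf $u$ of diamond $s$ on spine $v$. The route from $a_u$ to $a_v$ through it has length $D+s$.
\item The \emph{merge tree} is a complete binary tree of depth $\ell$ with root $o$. A \emph{merge path} of length $\Lambda-\ell-2\ell S$ joins the far end of each spine to a private leaf of this tree.
\item For $u\in[q]$, the terminal $a_u$ is the root of a complete binary tree with $4\tau b^2$ leaves. These leaves are \emph{ports} and form \emph{cluster} $u$.
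\end{itemize}

The \emph{cell} $C$ consists of the ladder, a realization of $K$, and $q+1$ further edges. One joins $o$ to the center of $x_0$. For each $u\in[q]$, one joins $a_u$ to the center of the anchor below $x_u$. The resulting \emph{exit path} from the center of $x_u$ to $a_u$ has length $D/2+U$.

\begin{lemma}\label{lem:cell}
The cell has the following properties.
\begin{enumerate}
\item[(a)] $\delta_C(a_0,o)=\Lambda$, and $\delta_C(a_0,a_u)=D$ for all $u\in[q]$.
\item[(b)] With the clusters as targets, each vertex $y$ is flat outside a set $E(y)$. On the ladder $|E(y)|\le2$, and for a port, $E(y)$ is its own cluster. All vertices in the bead of an element $p$ have the same set $E(p)$. If $p$ is within distance $R/4$ of an anchor in $K$, then $|E(p)|\le1$. The \emph{weights} $1+|E(p)|$ sum to at most $b^3R^{\Oh(1)}$.
\item[(c)] Every bead and every realized segment is isometric in $C$.
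\end{enumerate}
\end{lemma}

\begin{proof}
We first take $a_1,\dots,a_q$ as the targets. Rungs have length at least $0.96D$, while merge paths and exit paths have length at least $0.48D$. So a path of length at most $1.01D$ uses either one rung and none of the other two kinds, or no rung and at most two paths of those kinds. Every upper bound below is at most $1.01D$.

For $y$ in the merge tree, $\delta_C(y,a_v)=\delta_C(y,o)+\rho$. The route through the fan has this length, which is at most $\rho+\ell=\Lambda-\ell$, and no route down a merge path is shorter. For the center $y$ of a vertex $x$ of $\Gamma$,
\begin{equation}\label{eq:fan}
\delta_C(y,a_v)=U\delta_\Gamma(x,x_v)+D/2+U.
\end{equation}
Indeed, the only other candidate goes through $o$ and a merge path, and $\Lambda\ge\rho$. So the merge tree is flat outside $\emptyset$, this center is flat outside $X(x)$, and exit paths are shortest paths.

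Now let $y$ lie in diamond $s$ of spine $u$, at distance $z\ge2\ell s$ from $a_u$ along the spine. We claim that for $v\in[q]\setminus\{u\}$,
\begin{equation}\label{eq:spine}
D+s-z\le\delta_C(y,a_v)\le D+s+1-z.
\end{equation}
For the upper bound, use the rung to spine $v$ in diamond $s+1$. If $s=S-1$, go through $o$ and the fan instead, which costs $\Lambda+\rho-z=D+S-z$. For the lower bound there are four cases.
\begin{itemize}
\item A route through a rung of diamond $s'\ge s$ has length at least $D+s'-z$.
\item A route through a rung of diamond $s'<s$ has length at least $D+s'-z+2(z-(2s'+1)\ell)\ge D+s-z$.
\item A route that starts with the merge path has length at least $(\Lambda-\ell-z)+(\ell+\rho)=D+S-z$.
\item A route that starts with the exit path has length at least $z+D\ge D+s-z$.
\end{itemize}
This proves~\eqref{eq:spine}, so spine $u$ is flat outside $\{u\}\cap[q]$. Together with the rungs of diamond $0$, it shows that $\delta_C(a_u,a_v)=D$. The shortest route from $a_0$ to $o$ follows spine $0$, as every rung is longer than $\Lambda$. This proves (a).

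The union rule now covers the rungs, the merge paths, and the chains. For an element $p$, let $E(p)$ be the union of the sets of the endpoints of all chains that contain $p$, where an exit chain is taken to end at its terminal. Each $X(x)$ is then counted $\Oh(R)$ times, which bounds the total weight. The set is empty on the chain at $x_0$, except at its other endpoint.

Near the other anchors we shrink the set. If $y$ lies on an exit path at distance $z\le U$ from $a_u$, its route to $a_v$ through $a_u$ has length $z+D$. By~\eqref{eq:fan}, the route in the other direction has length at least $D+2U-z\ge z+D$. So $\{u\}$ suffices. Finally, all cluster trees have the same depth, so the same sets work with the clusters as targets, and the tree of cluster $u$ is flat outside $\{u\}$. This proves (b).

For (c), a bead or segment that contains a long link is part of an exit path. Any other is a tree of diameter less than $U/2$. Every cycle through one of its edges contains a whole chain and so has length at least $U$.
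\end{proof}

\section{Recursive Construction}

\subsection{The levels}

We build graphs $G_0\subset G_1\subset\dots\subset G_{r+2}$. The graph $G_0$ is a complete binary tree with $\Oh(\tau N)$ leaves. We reserve $(r+2)g$ of the leaves, one for each ladder to come. We group $4\tau N$ other leaves into ports and clusters, as if they belonged to $g$ ladders of level $0$.

To obtain $G_i$, let $\lambda$ be a fixed integer that exceeds the diameter of every possible $G_{i-1}$. Add the following vertices, which form \emph{level} $i$.
\begin{itemize}
\item Add $g$ ladders of scale $\lambda$. Join the terminal $a_0$ of ladder $c$ to its reserved leaf $z_c$ by a path of length $\lambda$, called a \emph{leg}.
\item For each node type, add $N$ beads. Each ladder of level $i-1$ \emph{hosts} all ends of $N/g$ of them.
\item For each link type and each ordered pair $(c,c')$ of ladders of level $i-1$, add a \emph{class} of $4b$ beads. Their first ends are hosted by $c$ and their second ends by $c'$.
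\item Join every end of a bead to a private port of its host by a leg. The leg has length $\lambda+\Lambda$ at a high node and $\lambda+D$ at a low node. At the end of a link, it has the same length as at the adjacent node.
\end{itemize}
The ports are chosen as follows. Each end type gets its own $q/\tau$ clusters in every ladder, and the ends of this type hosted there are spread evenly over them. A ladder hosts at most $4b^4$ ends of a type, so there are enough ports. \emph{Two ends in the same cluster therefore have the same type.}

Nothing so far is random. Now choose an \emph{embedding} $\phi$ of the pattern, independently for each level. For each node type, map the $N$ nodes to the $N$ beads by a uniformly random bijection. Each link is then assigned to the class given by its type and the hosts of its two neighbors. In each class, map the assigned links to the beads by a uniformly random injection. Insert the hidden edges of the pattern between the images, and join the anchors of $K_c$ to ladder $c$ so that together they form a cell. Partners always have the same host and legs of the same length.

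A level is \emph{balanced} if at most $2b$ links are assigned to each class. Fix the images of the first neighbors of all links of one type. At most $N/g$ of them are hosted by $c$, and the second neighbors are placed by an independent bijection. So the load of a class is hypergeometric with mean at most $N/g^2=b$. Thus all levels are balanced except with probability at most $Ne^{-b/3}$. If a class overflows, we use an arbitrary fixed instance. All events below are intersected with the event that all levels are balanced.

The graph $G=G_{r+2}$ is connected and has maximum degree $6$. Every vertex of level $i$ is within distance $\Oh(D)=\Oh(m^3R\lambda)$ of $G_{i-1}$, without using hidden edges. So we can take $\lambda\le R^{\Oh(r)}$ on all levels. A level has $\Oh(gq^2SD+RND)$ vertices, hence
\begin{equation}\label{eq:size}
N\le|V(G)|\le NR^{\Oh(r)}.
\end{equation}

We tell the algorithm the whole construction, the embedding of level $1$, and the images of all anchors. A quantity is \emph{known} if it is determined by this information.

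\subsection{Shortest paths}

Let $J_i$ be the subgraph induced by level $i$. A \emph{site} is a bead or a ladder of level $i$ together with the vertices of its legs in $J_i$. The \emph{feet} are the ends of the beads and the terminals $a_0$, and $\leg(e)$ is the length of the leg at a foot $e$. A vertex on a leg inherits the set $E$ of its foot. From now on, a cell includes its legs.

\begin{lemma}\label{lem:descent}
The graph $G_{i-1}$ is isometric in $G_i$. A shortest path from a vertex $x$ of level $i$ to a vertex of $G_{i-1}$ starts with one of the following \emph{descents} and then stays in $G_{i-1}$.
\begin{enumerate}
\item If the site of $x$ is a ladder or the bead of an anchor, it may go through the cell and down the leg of the ladder.
\item If the site of $x$ is a bead, it may go through this site and down one of its legs.
\item If the site of $x$ is a bead, it may go through this site to an end, cross the hidden edge there, and go down the leg of the partner.
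\end{enumerate}
\end{lemma}

\begin{proof}
Going up one leg and down another costs at least $2\lambda$, which exceeds the diameter of $G_{i-1}$. This proves the first claim. Next, two distinct feet $e,e'$ that are not partners satisfy
\begin{equation}\label{eq:feet}
\delta_{J_i}(e,e')\ge|\leg(e)-\leg(e')|+\lambda.
\end{equation}
It suffices to check this for consecutive feet on a path, because hidden edges form a matching and join feet with equal legs. Inside a bead it follows from $0\le D-\Lambda\le D/2-1$. Otherwise the path runs through a ladder and along the arm of an anchor. By Lemma~\ref{lem:cell}(a), the end of an anchor attached to $v\in\{o,a_1,\dots,a_q\}$ has a leg of length $\lambda+\delta_C(a_0,v)$. So~\eqref{eq:feet} follows from the triangle inequality.

From a foot $e$, any vertex of $G_{i-1}$ is reached in fewer than $\leg(e)+\lambda$ steps by going down the leg of $e$. By~\eqref{eq:feet}, a shortest path from $e$ uses this leg or that of the partner, and its length is at least $\leg(e)$.

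Finally, suppose that a path goes from the ladder vertex $v$ to the end $e$ of the attached anchor. From $v$ on, it has length more than $\lambda+\leg(e)$. Going from $v$ through $a_0$ costs less than $\leg(e)+\lambda$. So a shortest path that visits a ladder uses its leg. The lemma follows by considering the first foot on the path.
\end{proof}

\begin{lemma}\label{lem:ports}
All distances from vertices of $G_0$ are known. If $\pi$ is a port of a ladder $c$ of level $i\ge1$ and $y\in G_i$, then
\[ \delta(\pi,y)=\min\{\delta_{J_i}(\pi,y),\ \delta(\pi,z_c)+\delta(z_c,y)\}, \]
and the second term is the same for all ports of $c$. Hence, with the clusters of $c$ as targets, $y$ is flat outside $E(y)$ if it lies in the cell of $c$, and exactly flat outside $\emptyset$ otherwise.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:descent}, a shortest path from $\pi$ that leaves $J_i$ passes through $z_c$. By Lemma~\ref{lem:cell}(a), all ports of $c$ are equally far from $z_c$. This gives the formula, and flatness follows from Lemma~\ref{lem:cell}(b).

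The first claim follows by induction on the level, as $G_1$ is known. On a higher level, two partners have the same host, so their ports are equally far from any vertex of $G_0$. Hence descents of the third kind are never optimal, and the others have known lengths and endpoints.
\end{proof}

\subsection{A stronger oracle}

We replace distances by the outcomes of two operations.

A \emph{test} involves two sites of the same level $i$, at least one of them a bead. It succeeds if they lie in the same component of $J_i$. For two beads, it then reports all distances in $J_i$ between their vertices. For a bead and a ladder $c$, it reports the element of $K_c$ that is mapped to the bead.

A \emph{probe} $(e,u)$ involves an end $e$ and a cluster $u$ of its host. It succeeds if $e$ has a partner whose port lies in $u$. It then reports this hidden edge.

A query $(x,y)$ generates the following operations, and also those with $x$ and $y$ exchanged. Let $x$ be on level $i\ge2$. Here ``in a bead'' includes its legs.
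\begin{enumerate}
\item[(T1)] If $y$ lies in another site of level $i$ and the sites are not both ladders, test the two sites.
\item[(T2)] If $x$ lies in a bead and $y$ in a bead of level $i-1$, test the bead of $y$ against each host of the bead of $x$.
\item[(P1)] If $x$ and $y$ lie in different beads of level $i$, probe each end of the bead of $x$. Use every cluster of its host that contains the port of an end of the bead of $y$, or the port of a partner of such an end.
\item[(P2)] If $x$ lies in a bead with an end $e$, and $y$ lies in the cell of the host of $e$, probe $(e,u)$ for all $u\in E(y)$.
\end{enumerate}
The oracle returns the reports of the successful operations and nothing else. A query generates at most two distinct tests, and these are determined by the query.

\begin{lemma}\label{lem:oracle}
The reports for a query $(x,y)$ and the known information determine $\delta(x,y)$.
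\end{lemma}

\begin{proof}
Let $x$ be on level $i\ge2$ and $y\in G_i$. If $y$ is on level $i$, then $\delta_{J_i}(x,y)$ is determined. For different sites this follows from (T1), and for a single site from Lemma~\ref{lem:cell}(c) and the fact that $C$ is a fixed graph.

A shortest path that meets $G_{i-1}$ consists of a descent from $x$ to some $\pi$, a shortest path from $\pi$ to some $\pi'$, and a reversed descent from $\pi'$ to $y$. The last part is empty if $y\in G_{i-1}$. Given $\pi$ and $\pi'$, the distance $\delta(\pi,\pi')$ is determined by Lemma~\ref{lem:ports} and (T2). So it suffices to show that some shortest path of this form uses only reported hidden edges in its descents of the third kind.

Take one with the fewest such descents. Suppose that the descent from $x$ crosses from an end $e$ to its partner, and let $\pi_e$ be the port of $e$. Going down to $\pi_e$ instead shortens the descent by at least one. By our choice of the path, $\delta(\pi_e,\pi')\ge\delta(\pi,\pi')+2$. By Lemma~\ref{lem:ports}, $\pi'$ lies in the cell of the host of $e$, and the cluster of $\pi$ belongs to $E(\pi')$.

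If $\pi'=y$, then (P2) reports the edge. Otherwise $\pi'$ is a port in the cluster of $\pi$, and (P1) reports the edge unless $x$ and $y$ lie in the same bead. That case cannot occur. The ends of a bead and their partners have distinct types, so we would have $\pi'=\pi$, and the path would use a leg twice. The descent from $y$ is symmetric.
\end{proof}

\section{Analysis of the Rounds}

Put $\eta=R^{-\kappa_1}$ and $\xi=\eta^3$, where $\kappa_1$ is a large constant. The exponents in the factors $R^{\Oh(1)}$ below do not depend on $\kappa_1$, and $\kappa_0$ is chosen after $\kappa_1$. Fix a deterministic algorithm that uses the stronger oracle for $r$ rounds and asks at most
\[ Q=\xi b^9=\xi Nq \]
queries. We extend it arbitrarily, with the same bounds, to sequences of reports that no instance produces.

Consider a level $i\ge2$. Distances between elements are measured in the pattern. We use the following terms for the copies $K_1,\dots,K_g$.
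\begin{itemize}
\item A successful test in round $t$ is \emph{short} if it involves the beads of two elements at distance at most $2R_{t-1}$.
\item A link is \emph{touched} in round $t$ if a probe reports one of its two hidden edges, or if it lies on the shortest path between the two elements of a short test, endpoints included.
\item An element is \emph{marked} in round $t$ if its bead takes part in a successful test that is not short.
\item A path is \emph{clean after round $t$} if no anchor, and no element marked in rounds $1,\dots,t$, is within distance $R_t$ of it.
\end{itemize}
We track two events for level $i$.
\begin{description}
\item[$\cF_{i,t}$:] Every path of length $R_t$ that is clean after round $t$ contains a link that is not touched in rounds $1,\dots,t$.
\item[$\cM_{i,t}$:] Outside at most $r\eta g$ of the copies $K_c$, the elements that are marked in rounds $1,\dots,t$ and are farther than $R/4$ from the anchors have total weight at most $\eta gq$.
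\end{description}
The event $\cF_{i,0}$ always holds, since every path of length two contains a link.

\subsection{Cutting out segments}

Fix disjoint segments $A_1,\dots,A_j$ of some $K_c$ on level $i$. Let $Z$ be the set of links outside them that are adjacent to them. Assume that all these elements are within distance $R/2$ of each other, so that their types are distinct.

In the \emph{cut run} we delete the links of $Z$ from the embedding, together with their hidden edges, and treat each of $A_1,\dots,A_j$ as a decoy. The rest of $K_c$ is still treated as part of the cell of $c$, with its original distances and sets $E$.

Let $\cU$ consist of the embeddings of the other levels and the embedding of level $i$ without $Z$, the latter given only up to permuting each of $A_1,\dots,A_j$ with its $N'$ decoys. We only consider values of $\cU$ with at most $2b$ links in every class. This covers all balanced instances.

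\begin{lemma}\label{lem:cut}
The cut run has the following properties.
\begin{enumerate}
\item[(a)] Suppose that before round $t$ of the true run no link of $Z$ is touched, and no element of $Z\cup A_1\cup\dots\cup A_j$ is marked. Then both runs ask the same queries in round $t$.
\item[(b)] The cut run is determined by $\cU$. Given $\cU$, the images of $A_1,\dots,A_j$ are independent, and each is uniform among $N'+1$ disjoint candidates. Given these images too, the beads of the links in $Z$ are independent, and each is uniform among at least $2b$ beads of its class.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), we use induction on the round. Given the same queries, every report of the cut run also occurs in the true run. For a test inside one segment, this uses Lemma~\ref{lem:cell}(c). A report that occurs only in the true run has one of four sources.
\begin{itemize}
\item It comes from a test that involves a link of $Z$, or an element of a segment and a site outside that segment. This marks one of our elements or touches a link of $Z$.
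\item It is a hidden edge of a link of $Z$, which touches that link.
\item It comes from a probe (P1) whose cluster was supplied by a partner across a hidden edge of a link of $Z$. Then the probe with $x$ and $y$ exchanged also succeeds and touches that link.
\item It comes from a probe (P2) on level $i+1$, with $y$ in the bead of one of our elements. Then the accompanying test (T2) marks that element.
\end{itemize}
All four are excluded by the assumption.

For (b), the restriction of a uniformly random injection is uniformly random. So the embedding without $Z$ is distributed as a random embedding of the pattern without $Z$. Permuting a segment with its decoys is a type-preserving automorphism of that pattern. It preserves the distribution and all reports of the cut run. The segments are pairwise non-isomorphic, so these permutations act independently. Finally, the links of $Z$ have distinct types, and each takes a uniformly random unused bead of its class.
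\end{proof}

\subsection{Few elements are marked}

\begin{lemma}\label{lem:marks}
Let $i\ge2$ and $1\le t\le r$. The probability that $\cF_{i,0},\dots,\cF_{i,t-1}$ hold and $\cM_{i,t}$ fails is at most $R^{\Oh(1)}\eta$.
\end{lemma}

\begin{proof}
Call $c$ \emph{heavy} in round $s$ if more than $\Theta=4Q/(\eta g)$ tests of that round involve ladder $c$ or the bead of an element of $K_c$. There are at most $2Q$ tests, so at most $r\eta g$ indices are ever heavy. These are the exceptions in $\cM_{i,t}$.

An element marked in round $s$ is \emph{fresh} if no anchor, and no element marked before round $s$, is within distance $3R_{s-1}$ of it. Since $3(R_0+\dots+R_{t-1})\le R_t$, every element marked by round $t$ is within distance $R_t\le R/4$ of an anchor or of a fresh element.

Suppose that $\cF_{i,s-1}$ holds, that $p\in K_c$ is fresh in round $s$, and that $c$ is not heavy in round $s$. Delete all links other than $p$ that are untouched before round $s$, and let $A$ be the component of $p$. Any path of length $R_{s-1}+1$ from $p$, with $p$ removed, is clean after round $s-1$ and so contains a deleted link. Hence $A$ is a segment within distance $R_{s-1}$ of $p$, and Lemma~\ref{lem:cut}(a) applies to it. The test that marks $p$ is not short. So its other site is ladder $c$ or the bead of an element of $K_c\setminus(A\cup Z)$.

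Now fix $p$, $s$, and one of the $\Oh(R^6)$ possible segments $A$. Let $Y$ be the set of beads that, in round $s$ of the cut run, are tested against ladder $c$ or against the bead of an element of $K_c\setminus(A\cup Z)$. In the situation above, $|Y|\le\Theta$ and $\phi(p)\in Y$. By Lemma~\ref{lem:cut}(b), $Y$ is determined by $\cU$, so this has probability at most $\Theta/N'$. Summing over $s$ and $A$, the situation above occurs for $p$ with probability at most $R^{\Oh(1)}\Theta/N$.

A ball of radius $R_t$ has $\Oh(R)$ elements. By Lemma~\ref{lem:cell}(b), the expected total weight within distance $R_t$ of all such $p$ is at most
\[ g\cdot b^3R^{\Oh(1)}\cdot\frac{\Theta}{N}=R^{\Oh(1)}\,\frac{\xi}{\eta}\,b^5=R^{\Oh(1)}\eta^2gq. \]
Markov's inequality completes the proof.
\end{proof}

\subsection{Many links are untouched}

\begin{lemma}\label{lem:free}
Let $i\ge3$ and $1\le t\le r$. The probability that $\cF_{i,t-1}$ and $\cM_{i-1,t}$ hold and $\cF_{i,t}$ fails is at most $1/b$.
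\end{lemma}

\begin{proof}
Let $B$ be the set of clusters of level $i-1$ that belong to $E(p)$ for some element $p$ with $|E(p)|>2$ whose bead is tested against its own ladder in round $t$. Such elements are marked and are farther than $R/4$ from the anchors. So $\cM_{i-1,t}$ implies
\begin{equation}\label{eq:B}
|B|\le(r+1)\eta gq.
\end{equation}
The set $B$ is determined by the queries of round $t$ and the embedding of level $i-1$. Every probe (P2) on level $i$ in round $t$ that comes from a set with more than two clusters uses a cluster in $B$. Apart from these, there are $\Oh(Q)$ probes.

Fix a path $P$ of length $R_t$ and put $k=8m$. Since $P$ contains at most one skeleton vertex, it has a subpath of length $99mR_{t-1}$ without any. In it, fix $2k+1$ subpaths of length $R_{t-1}$, separated by gaps of length $3R_{t-1}$.

Suppose that $P$ violates $\cF_{i,t}$ while $\cF_{i,t-1}$ holds. Then the subpaths are clean after round $t-1$, so they contain links $f_0,\dots,f_{2k}$ that are untouched before round $t$. All these links are touched in round $t$. Let $A_j$ be the segment between $f_{j-1}$ and $f_j$. Lemma~\ref{lem:cut}(a) applies to $A_1,\dots,A_{2k}$ and $Z=\{f_0,\dots,f_{2k}\}$.

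Fix one of the at most $R^{3k}$ choices of $Z$, and condition on $\cU$. This fixes the queries of round $t$ in the cut run and the set $B$ defined from them. We may assume~\eqref{eq:B}. For odd $j$, we bound the probability that these queries touch $f_j$ in the true embedding.

\emph{Probes.} Consider the triple formed by the beads of $f_j$ and of its two neighbors. There are $4bN^2$ triples of the right types with matching hosts. By Lemma~\ref{lem:cut}(b), each occurs with probability at most $1/(2bN'^2)$, which is $R^{\Oh(1)}$ times its probability under the uniform distribution.

In a uniform triple, the cluster of each of the four ends of the hidden edges is uniform among $gq/\tau$ clusters. So one of them lies in $B$ with probability $\Oh(\tau r\eta)$. A fixed probe $(e,u)$ succeeds on the triple with probability at most $\tau/(Nq)$. Indeed, the bead of $e$ occurs with probability at most $1/N$, and then the cluster of the partner is uniform among $q/\tau$ clusters. So the $\Oh(Q)$ other probes contribute $\Oh(\tau\xi)$.

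This covers all probes that are determined by $\cU$. Any other probe is of kind (P1), with its cluster supplied by a partner across a hidden edge of $Z$. The ends of these edges have distinct types and hence lie in distinct clusters. So such a probe could succeed on $f_j$ only if both ends involved were the same, whereas (P1) requires different beads.

\emph{Short tests.} The gaps have length $3R_{t-1}$. So a short test that touches $f_j$ involves two different parts among $A_j$, $f_j$, and $A_{j+1}$. Fix an ordered pair of beads. They lie in the images of $A_j$ and $A_{j+1}$, respectively, with probability at most $1/N'^2$. For the second bead to be $\phi(f_j)$, the adjacent node of $A_{j+1}$ must have a prescribed host. So the probability for $A_j$ and $f_j$ is at most
\[ \frac1{N'}\cdot\frac{N/g}{N'}\cdot\frac1{2b}\le\frac{R^{\Oh(1)}}{Nq}, \]
and the same holds for $A_{j+1}$ and $f_j$. All tests together contribute $R^{\Oh(1)}\xi$.

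Thus $f_j$ can be touched only on an event of probability $R^{\Oh(1)}\eta$ that, given $\cU$, depends only on the images of $A_j$, $f_j$, and $A_{j+1}$. For the $k$ odd values of $j$ these events are independent. For large $\kappa_1$, each has probability at most $1/(2R^3)$. Summing over $Z$, the path $P$ gives a violation with probability at most $2^{-k}=b^{-8}$. There are $\Oh(g|K|)=\Oh(b^6)$ paths $P$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:final}

We apply the two lemmas for $t=1,\dots,r$ in turn. Lemma~\ref{lem:marks} gives $\cM_{i,t}$ for all levels $i\ge t+1$, and then Lemma~\ref{lem:free} gives $\cF_{i,t}$ for all levels $i\ge t+2$. The total probability of a failure or of an unbalanced level is
\[ \Oh(r^2)\bigl(R^{\Oh(1)}\eta+1/b\bigr)+Ne^{-b/3}<1/10. \]

Suppose that $\cM_{r+2,r}$ and $\cF_{r+2,r}$ hold. The non-exceptional copies of $K$ on level $r+2$ have at least $gq/2$ exit chains. At most $\eta gq$ of these contain a marked element farther than $R/4$ from the anchors. In any other such chain, the middle path of length $R_r=R/100$ is clean after round $r$, so it contains a link that is never touched. Querying the two ends of a hidden edge would touch its link, by (P1). We conclude:
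\begin{quote}
($*$) With probability more than $9/10$, a deterministic algorithm with $r$ rounds and at most $\xi b^9$ queries leaves some edge of $G$ unqueried.
\end{quote}
By Lemma~\ref{lem:oracle}, this also holds for algorithms that use the distance oracle.

Now consider an algorithm as in Theorem~\ref{thm:main}, with at most $r_0$ rounds and $Q_0$ queries in expectation on every graph. Put $r=10r_0+1$, and take the largest $m$ for which $G$ has at most $n$ vertices. By~\eqref{eq:size},
\[ n\big/(\log n)^{\Oh(r^2)}\le b^7\le n. \]
If $\kappa$ is large, the bound on $r_0$ implies our assumption $b\ge R^{\kappa_0r}$, and also $6n\le\xi b^9$. Pad $G$ to exactly $n$ vertices by attaching a path to the root of $G_0$. Queries to this path can be simulated by queries to the root.

Stop the algorithm if it exceeds $10r_0$ rounds or $10Q_0$ queries. By Markov's inequality, it still succeeds with probability at least $2/3-1/5$. Add a final round that queries all pairs in its output, provided that there are at most $3n$ of them. Whenever the output is correct, every edge of $G$ has now been queried. By averaging, we can fix the random bits so that this happens with probability at least $2/3-1/5$ over the choice of $G$.

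By~($*$), we must have $10Q_0+3n>\xi b^9$. Therefore
\[ Q_0\ge\xi b^9/20\ge n^{9/7}\big/(\log n)^{\Oh(r_0^2)}, \]
which proves the theorem. \qed

\begin{thebibliography}{99}

\bibitem{AGMO} R.~Afshar, M.~T.~Goodrich, P.~Matias, and M.~C.~Osegueda. Parallel network mapping algorithms. In \emph{SPAA}, pages 410--413, 2021.

\bibitem{Bas} P.~Bastide. PhD thesis, HAL tel-05262763, Theorem~2.7, as described in~\cite{BG}.

\bibitem{BaG} P.~Bastide and C.~Groenland. Tight distance query reconstruction for trees and graphs without long induced cycles. \emph{Random Structures \& Algorithms}, 2025. arXiv:2306.05979.

\bibitem{BEE} Z.~Beerliova, F.~Eberhard, T.~Erlebach, A.~Hall, M.~Hoffmann, M.~Mihal\'ak, and L.~S.~Ram. Network discovery and verification. \emph{IEEE Journal on Selected Areas in Communications}, 2006.

\bibitem{BPP} S.~Br\^anzei, I.~Panageas, and D.~Paparas. The query complexity of local search in rounds on general graphs. arXiv:2601.13266, 2026.

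\bibitem{BG} A.~Buraczewski and P.~Gawrychowski. Better bounds for graph reconstruction. arXiv:2611.12619, 2026.

\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 1963.

\bibitem{KMZ} S.~Kannan, C.~Mathieu, and H.~Zhou. Graph reconstruction and verification. \emph{ACM Transactions on Algorithms}, 2018.

\bibitem{KUW} R.~M.~Karp, E.~Upfal, and A.~Wigderson. The complexity of parallel search. \emph{Journal of Computer and System Sciences}, 1988.

\bibitem{MZ} C.~Mathieu and H.~Zhou. A simple algorithm for graph reconstruction. \emph{Random Structures \& Algorithms}, 2023. arXiv:2112.04549.

\bibitem{NW} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM Journal on Computing}, 1993.

\bibitem{Pip} N.~Pippenger. Sorting and selecting in rounds. \emph{SIAM Journal on Computing}, 1987.

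\bibitem{RS} L.~Reyzin and N.~Srivastava. Learning and verifying graphs using queries with a focus on edge counting. In \emph{ALT}, 2007.

\bibitem{TZ} M.~Thorup and U.~Zwick. Compact routing schemes. In \emph{SPAA}, 2001.

\end{thebibliography}

\end{document}
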